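\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage{natbib}
\usepackage[title]{appendix}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\bk}{\mathbf{k}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cR}{\mathcal{R}_C}
\newcommand{\cN}{\mathcal{N}_C}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Efficient Estimation of Regular Parametric Copula Models Using Only the Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the marginal distributions are continuous and unknown, the ranks of a random sample are the natural basis for inference on its copula. Whether they can be used without loss of efficiency has been known only in special cases, chiefly Gaussian models. We show that at every copula, with or without a density, the rank likelihood is locally asymptotically normal along every path that is differentiable in quadratic mean. The scores that it discards are exactly the scores of the marginal distributions. For a correctly specified parametric model that is differentiable in quadratic mean, has nonsingular Fisher information and satisfies an identifiability condition, we deduce a Bernstein--von Mises theorem for the rank posterior under any prior with a positive continuous density. The limiting covariance is the semiparametric bound for the full data. The maximum rank likelihood estimator is also efficient, under further compactness, differentiability and moment conditions. This answers questions of Hoff, Niu and Wellner. For yett-uniform copulas of fixed degree with positive weights, ignorance of the marginals turns out to cost nothing asymptotically. For their Bernstein versions it has a positive cost, except at independence.
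\end{abstract}

\section{Introduction}

A distribution function $H$ on $\mathbb{R}^d$, $d\geq 2$, with continuous marginals $F_1,\ldots,F_d$ can be written in exactly one way as
$$
H(x)=C(F_1(x_1),\ldots,F_d(x_d)),
$$
where the copula $C$ is a distribution on $[0,1]^d$ with uniform marginals \citep{sklar}. If the object of study is the dependence, then the marginals are an infinite-dimensional nuisance parameter. The simplest way to remove them is to keep only the ranks of the observations, whose law depends on $C$ alone. This raises two questions. How much precision is lost by not knowing the marginals? Is anything more lost by reducing the data to ranks?

The standard rank-based estimator for a parametric copula maximizes a pseudo-likelihood \citep{ggr}. It is not efficient in general \citep{gw}. \cite{cft} obtained efficient estimators under smoothness conditions by estimating the marginal densities with sieves, but these estimators are not functions of the ranks. Efficient rank-based estimators were found by \cite{kw} for the bivariate Gaussian copula and by \cite{saw} for Gaussian copulas with structured correlation matrices. Both papers rely on an explicit efficient score. For other smooth models this score is defined by a system of Sturm--Liouville equations \citep[Section 4.7]{bkrw}, which can seldom be solved.

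\cite{hoff} proposed to base Bayesian inference for copulas on the rank likelihood, that is, on the probability of the observed ranks. \cite{hnw} proved that it is locally asymptotically normal in Gaussian copula models, with the efficient information. Their method, which follows the work of \cite{br} on transformation models, requires a submodel whose log-likelihood ratio can be approximated by a rank statistic. Related general principles are given by \cite{lcy} and \cite{hw}. \cite{hnw} left open whether rank-based estimators can be efficient in general copula models, and whether the maximizer of the rank likelihood is efficient even in the Gaussian case. To our knowledge neither question has been settled. Recent Bayesian results include a Bernstein--von Mises theorem for a pseudo rank likelihood \citep{synf} and consistency under the exact one for a class of generative copulas \citep{fg}.

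The present work was prompted by \cite{kwj}, who smooth the grid-uniform copulas of \cite{kj} with Bernstein polynomials. They motivate their approach by the need to account for uncertainty about the marginals, but their asymptotic results take the marginals as known. Their construction provides two families with the same parameter and the same prior, one with discontinuous densities and the other with polynomial densities. A theory that compares the two cannot rest on Taylor expansions of the copula density, and so we look for one that assumes nothing about the copula.

In this paper we show that, at every copula, the space of scores splits into two orthogonal parts. Normalized sums of scores from the first part are asymptotically functions of the ranks, and those from the second are asymptotically independent of the ranks (Theorem \ref{thm:split}). The rank likelihood is therefore locally asymptotically normal along every path that is differentiable in quadratic mean (Theorem \ref{thm:lan}). We then prove that the second part consists exactly of the scores obtained by perturbing the marginals (Theorem \ref{thm:tangent}). Hence the information in the ranks equals the semiparametric information in the full sample. For a correctly specified parametric model, the rank posterior attains this bound under differentiability in quadratic mean, nonsingular information, identifiability and the usual condition on the prior (Theorem \ref{thm:bvm}). So does the maximum rank likelihood estimator over a compact convex parameter set, under an additional condition on the scores (Theorem \ref{thm:mle}). For the two families of \cite{kwj}, at fixed degree and positive weights, unknown marginals cost nothing before smoothing and have a positive cost after smoothing, except at independence (Theorem \ref{thm:yett}).

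The main idea is an integration by parts that holds conditionally on the ranks. A vector field whose $j$th component depends only on the $j$th coordinate moves two nearly tied values at nearly the same speed. It therefore carries no probability across the boundary of the set of samples with given ranks, and no boundary term appears. The argument uses only the uniformity of the marginals of $C$, and no efficient score has to be computed.

Section \ref{sec2} collects the background on ranks, scores and yett-uniform copulas. Section \ref{sec3} states the general results, and Section \ref{sec4} applies them to Bernstein yett-uniform priors. Section \ref{sec5} gives examples, and Section \ref{sec6} discusses limitations. All proofs are in the appendices.

\section{Ranks, scores and yett-uniform copulas}\label{sec2}

\subsection{The rank likelihood}

We use the same symbol for a distribution function and for its measure. Throughout, $X_1,\ldots,X_n$ are i.i.d.\ from a distribution $H$ with continuous marginals $F_1,\ldots,F_d$ and copula $C$, and $d\geq2$ is fixed. Unless stated otherwise, probabilities and expectations are computed under $H$. The vectors $U_i=(F_1(X_{i1}),\ldots,F_d(X_{id}))$ are i.i.d.\ from $C$. Let $\bR_n$ be the matrix with rows $R_i$ and entries
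$$
R_{ij}=\#\{l: X_{lj}\leq X_{ij}\}.
$$
Almost surely there are no ties, and $\bR_n$ is also the rank matrix of $U_1,\ldots,U_n$. The rank likelihood is $L_n(C;r)=P(\bR_n=r)$, evaluated at the observed matrix.

Let $L_2^0(C)$ be the space of square-integrable functions with mean zero under $C$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Since $X_i$ is almost surely a function of $U_i$, we identify $L_2^0(H)$ with $L_2^0(C)$. For $g$ in this space we write
$$
\Gn g=\frac{1}{\sqrt n}\sum_{i=1}^n g(U_i),\qquad (E_jg)(s)=E[g(U_1)\mid U_{1j}=s].
$$

\subsection{Paths and scores}

For finite measures $P$ and $Q$, we write $\|a\,dP^{1/2}-b\,dQ^{1/2}\|$ for the $L_2(\mu)$ norm of $a(dP/d\mu)^{1/2}-b(dQ/d\mu)^{1/2}$, where $\mu$ is any dominating measure. A path of probability distributions $H_t$, with $H_0=H$, is differentiable in quadratic mean with \emph{score} $g$ if
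$$
\big\|dH_t^{1/2}-(1+tg/2)\,dH^{1/2}\big\|=o(t),\qquad t\downarrow0 .
$$
In that case $g\in L_2^0(C)$, and the density $\Lambda_n$ of the absolutely continuous part of $H_{1/\sqrt n}^{\otimes n}$ with respect to $H^{\otimes n}$ satisfies
\begin{equation}\label{eq:fulllan}
\log\Lambda_n=\Gn g-\tfrac12\|g\|^2+o_P(1)
\end{equation}
\citep[Lemma 25.14]{vdv}. By the Cauchy--Schwarz inequality, the signed measure $dH_t-(1+tg)\,dH$ has total variation $o(t)$.

We call $g$ a \emph{copula score} if it is the score of a path of copulas through $C$. The marginals are constant along such a path, so that
\begin{equation}\label{eq:copscore}
E_jg=0,\qquad j=1,\ldots,d .
\end{equation}
We call $g$ a \emph{marginal score} if it is the score of a path $H_t=C(F_{1,t},\ldots,F_{d,t})$, where the $F_{j,t}$ are continuous distribution functions and $F_{j,0}=F_j$.

\subsection{Yett-uniform and Bernstein copulas}\label{sec:yett}

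We recall the construction of \cite{kwj}. Fix a degree $\bk=(k_1,\ldots,k_d)$ with all $k_j\geq2$. Let $\mathcal{W}_{\bk}$ be the polytope of nonnegative $k_1\times\cdots\times k_d$ arrays $W=(W_\nu)$ in which every slice $\{\nu:\nu_j=l\}$ sums to $1/k_j$. Each $W\in\mathcal{W}_{\bk}$ defines two copula densities,
$$
y_W(u)=\sum_\nu W_\nu\prod_{j=1}^d k_j\one\Big\{\frac{\nu_j-1}{k_j}<u_j\leq\frac{\nu_j}{k_j}\Big\}
$$
and
$$
b_W(u)=\sum_\nu W_\nu\prod_{j=1}^d\beta(u_j\mid\nu_j,k_j-\nu_j+1),
$$
where $\beta(\cdot\mid a,b)$ is the beta density. The first is the \emph{yett-uniform} copula with weights $W$, and the second is its \emph{Bernstein} copula. The finite Bernstein yett-uniform prior is the law of $b_W$ when $W$ has density proportional to $\exp\{-\alpha\mathcal{D}(W)/2\}$ on $\mathcal{W}_{\bk}$. Here $\mathcal{D}$ is a discrepancy from a reference copula, which we take to be continuous.

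\section{The information in the ranks}\label{sec3}

\subsection{General definition}

For a polynomial $J$ on $[0,1]^d$, consider the linear rank statistic $S_n(J)=n^{-1}\sum_iJ(R_i/n)$. Its influence function has the classical form \citep{rsv}
$$
\psi_J(x)=J(x)-\int J\,dC+\sum_{j=1}^d\int\big(\one\{x_j\leq u_j\}-u_j\big)\,\partial_jJ(u)\,C(du).
$$

\begin{definition}
The rank space $\cR$ is the closure in $L_2^0(C)$ of $\{\psi_J: J\text{ a polynomial}\}$. Its orthogonal complement is denoted by $\cN$. The projection of $g\in L_2^0(C)$ on $\cR$ is denoted by $\tilde g$.
\end{definition}

Let $\mathcal{V}$ be the set of vector fields $v(u)=(v_1(u_1),\ldots,v_d(u_d))$ such that each $v_j$ is absolutely continuous, $v_j'$ is square-integrable, and $v_j(0)=v_j(1)=0$. The space $\cN$ consists of the weak solutions of $gC=\dv(vC)$.

\begin{proposition}\label{prop:div}
Let $C$ be any copula. A function $g\in L_2^0(C)$ belongs to $\cN$ if and only if there is a $v\in\mathcal{V}$ such that
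\begin{equation}\label{eq:div}
\int\big(gJ+v\cdot\nabla J\big)\,dC=0
\end{equation}
for every continuously differentiable $J$ on $[0,1]^d$. In that case $v_j'=E_jg$ for every $j$.
\end{proposition}

\subsection{The asymptotic behavior of the rank likelihood}

The first theorem describes what the ranks reveal about a normalized sum.

\begin{theorem}\label{thm:split}
Let $C$ be any copula and $g\in L_2^0(C)$. Then, as $n\to\infty$,
\begin{itemize}
\item[(i)] $E(\Gn g\mid\bR_n)-\Gn\tilde g\to0$ in $L_2$, and
\item[(ii)] for every bounded continuous function $b$,
$$
E\big[b(\Gn(g-\tilde g))\mid\bR_n\big]\to Eb(\zeta)\quad\text{in }L_1,\qquad\text{where }\zeta\sim N(0,\|g-\tilde g\|^2).
$$
\end{itemize}
\end{theorem}

Passing to the ranks thus acts on a local experiment as an orthogonal projection.

\begin{theorem}\label{thm:lan}
Let $H$ have continuous marginals and any copula $C$, and let $H_t$ be a path of distributions with score $g$ at $H$. Let $Z_n$ be the ratio of the probabilities of the observed rank matrix under $H_{1/\sqrt n}$ and under $H$. Then the sequence $Z_n$ is uniformly integrable and
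$$
\log Z_n=\Gn\tilde g-\tfrac12\|\tilde g\|^2+o_P(1).
$$
\end{theorem}

For a copula score, (\ref{eq:copscore}) gives $\langle g,\psi_J\rangle=\int gJ\,dC$. The information in the ranks is therefore
$$
\|\tilde g\|^2=\sup_J\Big\{2\int gJ\,dC-\|\psi_J\|^2\Big\},
$$
which is a limit of finite-dimensional quadratic problems.

\subsection{The scores of the marginal distributions}

Theorem \ref{thm:lan} alone does not show that the ranks are efficient, because $\cN$ could contain directions that no change of the marginals can imitate. This is not easy to exclude when $C$ is rough or singular. Most perturbations of the marginals then have no score, and the field $v$ in (\ref{eq:div}) need not be Lipschitz. The next theorem shows that there are no such directions.

\begin{theorem}\label{thm:tangent}
Let $H$ have continuous marginals and any copula $C$. The set of marginal scores at $H$ is exactly $\cN$. Moreover, for each $g\in\cN$ there are absolutely continuous increasing homeomorphisms $A_{j,t}$ of $[0,1]$ with the following property. Whenever a path of copulas $C_t$ has score $\ell$ at $C$, the path $C_t(A_{1,t}\circ F_1,\ldots,A_{d,t}\circ F_d)$ has score $\ell+g$ at $H$.
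\end{theorem}

The perturbed marginals are absolutely continuous whenever the $F_j$ are. The information bounds below therefore remain valid if only absolutely continuous marginals are allowed. The following consequence involves no parametric model.

\begin{corollary}\label{cor:regular}
Suppose that real statistics $T_n$ satisfy $T_n=\Gn\psi+o_P(1)$ under $H$, with $\psi\in L_2^0(C)$. The following are equivalent:
\begin{itemize}
\item[(a)] for every path $H_t$ that has a score and changes only the marginals, $T_n$ has the same limit law under $H_{1/\sqrt n}$ as under $H$;
\item[(b)] $\psi\in\cR$;
\item[(c)] under $H$, $T_n$ differs by $o_P(1)$ from a function of $\bR_n$, which may depend on $C$.
\end{itemize}
\end{corollary}

\subsection{The rank posterior and the maximum rank likelihood estimator}

Let $\{C_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb{R}^p$, be a measurable family of copulas, and suppose that $C=C_{\theta_0}$ for an interior point $\theta_0$ of $\Theta$. The \emph{rank posterior} under a prior $\Pi$ is the probability measure proportional to $L_n(C_\theta;\bR_n)\,\Pi(d\theta)$. We use the following conditions.
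\begin{itemize}
\item[(A1)] There is a vector of functions $\ell$ such that $\|dC_{\theta_0+h}^{1/2}-(1+h^T\ell/2)\,dC^{1/2}\|=o(|h|)$ as $h\to0$, and $I=\int\ell\ell^TdC$ is nonsingular.
\item[(A2)] For every $\epsilon>0$, $\inf_{|\theta-\theta_0|\geq\epsilon}\sup_u|C_\theta(u)-C(u)|>0$.
\item[(A3)] On a neighborhood of $\theta_0$, the probability measure $\Pi$ has a Lebesgue density $\pi$ that is positive and continuous at $\theta_0$.
\end{itemize}
These conditions concern the model with known marginals, and none of them asks for smoothness in $u$. Let $\tilde\ell$ be the componentwise projection of $\ell$ on $\cR$, and set $\tilde I=\int\tilde\ell\tilde\ell^TdC$.

\begin{proposition}\label{prop:eff}
Under (A1), the matrix $\tilde I$ is nonsingular. Furthermore, $\tilde\ell$ and $\tilde I$ are the efficient score and the efficient information for $\theta$ when the full sample is observed and the marginals are unknown.
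\end{proposition}

By the convolution theorem, no regular estimator based on the full sample has asymptotic covariance smaller than $\tilde I^{-1}$. An estimator $\hat\theta_n$ is regular and attains this bound if and only if
\begin{equation}\label{eq:eff}
\sqrt n(\hat\theta_n-\theta_0)=\tilde I^{-1}\Gn\tilde\ell+o_P(1)
\end{equation}
\citep[Theorem 25.20 and Lemmas 25.23 and 25.25]{vdv}. We call such an estimator efficient.

\begin{theorem}\label{thm:bvm}
Assume (A1)--(A3). Then the total variation distance between the rank posterior of $\sqrt n(\theta-\theta_0)$ and $N_p(\tilde I^{-1}\Gn\tilde\ell,\tilde I^{-1})$ tends to zero in probability. The vector of posterior medians is an efficient estimator, and equal-tailed credible intervals for nonzero linear functions of $\theta$ have asymptotically their nominal coverage.
\end{theorem}

The posterior median does not depend on $\theta_0$ or on the marginals. A single rank-based estimator is therefore efficient at every point where (A1)--(A3) hold. Maximum likelihood needs one more condition, as it does with known marginals.
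\begin{itemize}
\item[(A4)] The set $\Theta$ is compact and convex. The copulas have positive densities $c_\theta$ with respect to some fixed $\sigma$-finite measure, and $c_\theta(u)$ is continuously differentiable in $\theta$. For some $m\geq2$ with $m>p$, $\sup_\theta\int|\nabla_\theta\log c_\theta|^m\,dC_\theta<\infty$.
\end{itemize}

\begin{theorem}\label{thm:mle}
Assume (A1), (A2) and (A4). Then any maximizer of $\theta\mapsto L_n(C_\theta;\bR_n)$ over $\Theta$ is an efficient estimator.
\end{theorem}

\section{The cost of unknown marginals for finite Bernstein yett-uniform priors}\label{sec4}

With known marginals the information bound is $I^{-1}$, so $\tilde I^{-1}-I^{-1}$ measures the cost of not knowing them. We parameterize $\mathcal{W}_{\bk}$ by affine coordinates $\theta$ on its affine hull.

\begin{theorem}\label{thm:yett}
Fix $\bk$, and consider either the model $\{y_W\}$ or the model $\{b_W\}$, with the prior on $W$ of Section \ref{sec:yett}. Suppose that the true copula belongs to the model and that all its weights are positive. Then (A1)--(A3) hold, and we have the following.
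\begin{itemize}
\item[(i)] In the yett-uniform model, $\tilde I=I$. In fact, $\tilde g=g$ for every copula score $g$ at every yett-uniform copula.
\item[(ii)] In the Bernstein model, with true density $c$, we have $\cN=\{\dv(cv)/c:v\in\mathcal{V}\}$. The equality $\tilde I=I$ holds if and only if $c\equiv1$.
\item[(iii)] A true Bernstein copula as in (ii) has positive weights in every degree $\bk'\geq\bk$. For a polynomial $J$, let $\sigma^2_{\bk'}$ be the variance of the normal limit of the rank posterior of $\sqrt n\int J\,dC_\theta$ in the model of degree $\bk'$. Then $\sigma^2_{\bk'}$ is nondecreasing in $\bk'$ and tends to $\|\psi_J\|^2$ as $\min_jk_j'\to\infty$.
\end{itemize}
\end{theorem}

Informally, the jumps of a yett-uniform density can be located from the ranks, and they mark the true marginal quantiles. Smoothing erases these marks. By part (ii), an analysis of a dependent Bernstein copula that plugs in estimated marginals and reports the covariance $I^{-1}/n$ claims a precision that no regular estimator has. The rank posterior reports the correct covariance. By part (iii), as the degree grows, its variance for a functional such as Spearman's rho approaches the asymptotic variance of the nonparametric estimator $S_n(J)$.

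Yett-uniform copulas are dense, and this has a consequence for the whole space.

\begin{theorem}\label{thm:generic}
In the space of absolutely continuous copulas with the Hellinger distance, the copulas with $\cN=\{0\}$ form a dense $G_\delta$ set.
\end{theorem}

At such a copula, (\ref{eq:fulllan}) and Theorem \ref{thm:lan} give $\log Z_n-\log\Lambda_n\to0$ in probability for every path with a score. In this local sense, and for a typical copula in the sense of Baire category, the ranks are as informative as the sample with known marginals.

\section{Illustrations}\label{sec5}

\subsection{Copulas of degree two}

Let $d=2$ and $\bk=(2,2)$, with diagonal weights $(1+\theta)/4$, $|\theta|<1$. Put $a_j=1-2u_j$. The yett-uniform density is $1+\theta\operatorname{sign}(a_1a_2)$, and $\tilde I=I=(1-\theta^2)^{-1}$.

The Bernstein density is $c=1+\theta a_1a_2$, the Farlie--Gumbel--Morgenstern copula. Let $g=\dv(cv)/c$, where $\sum_j\int(v_j')^2=1$. Uniformly over such fields, as $\theta\to0$,
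$$
\|g\|^2=1+O(\theta),\qquad\langle\ell,g\rangle=\frac{2\theta}{3}\sum_{j=1}^2\int_0^1s(1-s)\,v_j'(s)\,ds+O(\theta^2).
$$
Each $v_j'$ has mean zero, and $s(1-s)$ has variance $1/180$ on $[0,1]$. Maximizing $\langle\ell,g\rangle^2/\|g\|^2$ gives $I-\tilde I=2\theta^2/405+O(|\theta|^3)$.

\subsection{Gaussian copulas}

Let $\Theta$ be compact and convex. Let $\theta\mapsto\Sigma(\theta)$ be a one-to-one, continuously differentiable map into the positive definite correlation matrices, with derivative of full rank at $\theta_0$. The scores of the Gaussian copulas are quadratic polynomials in normal variables with continuous coefficients, so (A1) and (A4) hold. Condition (A2) follows from compactness. The maximum rank likelihood estimator is therefore efficient, which settles the Gaussian question of \cite{hnw} on such parameter sets.

\subsection{A copula with a singular component}

The Cuadras--Aug\'e copula $C_\theta(u)=\min(u_1,u_2)\max(u_1,u_2)^{1-\theta}$, $0<\theta<1$, has no Lebesgue density. It has density $(1-\theta)\max(u_1,u_2)^{-\theta}$ off the diagonal and mass $\theta s^{1-\theta}ds$ at the points $(s,s)$. These expressions are positive and smooth in $\theta$, and the scores have moments of all orders, locally uniformly in $\theta$. Theorem \ref{thm:bvm} applies, and so does Theorem \ref{thm:mle} on compact subintervals.

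\section{Concluding remarks}\label{sec6}

We have shown that, for continuous unknown marginals, reducing a random sample to its ranks loses no first-order information about the copula. Under (A1)--(A3), the rank posterior is efficient and accounts correctly for the unknown marginals without placing a prior on them. It can be explored by the data augmentation of \cite{hoff}, since given the latent $U_i$ the update of the copula is the same as with known marginals. We make no claim about the mixing of such a sampler.

The results are pointwise in the true copula, and those on estimation assume a correctly specified model of fixed dimension. In particular, Theorem \ref{thm:yett}(i) says nothing about a yett-uniform model fitted to a smooth copula, and in part (iii) the sample size tends to infinity before the degree. Misspecified models, marginals with atoms, and joint posteriors with a prior on the marginals are not covered.

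\begin{appendices}

\section{Proofs of Proposition \ref{prop:div} and Theorem \ref{thm:split}}

In the appendices, $K$ denotes a finite constant that does not depend on $n$ and may change from line to line. For $v\in\mathcal{V}$, $\omega(\delta)$ is the largest of the moduli of continuity of $v_1,\ldots,v_d$.

\begin{proof}[Proof of Proposition \ref{prop:div}]
For $g\in L_2^0(C)$ put
$$
v_j^g(s)=\int g(x)\one\{x_j\leq s\}\,C(dx)=\int_0^sE_jg .
$$
Then $v^g\in\mathcal{V}$, and Fubini's theorem gives $\langle g,\psi_J\rangle=\int(gJ+v^g\cdot\nabla J)\,dC$. Polynomials are dense in $C^1([0,1]^d)$, so $g\in\cN$ if and only if (\ref{eq:div}) holds with $v=v^g$. If (\ref{eq:div}) holds with some $v\in\mathcal{V}$, take $J$ to depend on $u_j$ only and integrate by parts. This gives $\int_0^1J\,(E_jg-v_j')=0$ for all such $J$, so $v=v^g$.
\end{proof}

The first lemma is the classical linearization of a rank statistic. We include the proof to show that it needs no condition on $C$.

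\begin{lemma}\label{lem:lin}
For every polynomial $J$, the $L_2$ norm of $\sqrt n\,(S_n(J)-\int J\,dC)-\Gn\psi_J$ is $O(n^{-1/2})$.
\end{lemma}

\begin{proof}
We have $R_{ij}/n-U_{ij}=n^{-1}\sum_l(\one\{U_{lj}\leq U_{ij}\}-U_{ij})$, whose fourth moment is $O(n^{-2})$. By Taylor's formula, up to a remainder of $L_2$ norm $O(n^{-1})$,
$$
S_n(J)=\frac1n\sum_iJ(U_i)+\frac1{n^2}\sum_{i,l}\kappa(U_i,U_l),
$$
where $\kappa(u,x)=\sum_j(\one\{x_j\leq u_j\}-u_j)\,\partial_jJ(u)$. Let $\bar\kappa(x)=\int\kappa(u,x)\,C(du)$, so that $\psi_J=J-\int J\,dC+\bar\kappa$. The bounded kernel $\kappa(u,x)-\bar\kappa(x)$ integrates to zero in each argument. Its values at distinct unordered pairs $\{i,l\}$ with $i\neq l$ are therefore uncorrelated, and its sum over all $(i,l)$ has $L_2$ norm $O(n)$.
\end{proof}

The second lemma is the conditional integration by parts.

\begin{lemma}\label{lem:stein}
Let $g\in\cN$, with field $v$. For a continuously differentiable complex function $\Phi$ of $(U_1,\ldots,U_n)$, put $\mathcal{L}\Phi=\sum_iv(U_i)\cdot\nabla_i\Phi$, where $\nabla_i$ is the gradient in $U_i$. Then, for every $n$ and every function $f$,
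$$
E\big[f(\bR_n)\,\big(\sqrt n\,\Phi\,\Gn g+\mathcal{L}\Phi\big)\big]=0 .
$$
\end{lemma}

\begin{proof}
It suffices to take $f(\bR_n)=\one\{\bR_n=r\}$, where each column of $r$ is a permutation. This is the product of the indicators $\one\{U_{lj}>U_{ij}\}$ over the triples $(i,l,j)$ with $r_{lj}>r_{ij}$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $f_\delta$ be the same product with each indicator replaced by $\chi((U_{lj}-U_{ij})/\delta)$.

Apply (\ref{eq:div}) to $f_\delta\Phi$ as a function of $U_i$, with the other observations fixed. Taking expectations and summing over $i$ gives
\begin{equation}\label{eq:smooth}
E\big[f_\delta\,(\sqrt n\,\Phi\,\Gn g+\mathcal{L}\Phi)\big]=-E[\Phi\,\mathcal{L}f_\delta].
\end{equation}
The operator $\mathcal{L}$ maps a single factor of $f_\delta$ to
$$
\frac1\delta\,\chi'\Big(\frac{U_{lj}-U_{ij}}{\delta}\Big)\big(v_j(U_{lj})-v_j(U_{ij})\big).
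$$
This is at most $\|\chi'\|_\infty\,\omega(\delta)/\delta$ in absolute value. It vanishes unless $0<U_{lj}-U_{ij}<\delta$, an event of probability at most $\delta$ because the two variables are independent and uniform. By the product rule, the right side of (\ref{eq:smooth}) is $O(\omega(\delta))$ for fixed $n$. Let $\delta\to0$ and use dominated convergence on the left side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
(i) Lemma \ref{lem:stein} with $\Phi=1$ gives $E[\Gn(g-\tilde g)\mid\bR_n]=0$. Since $S_n(J)$ is a function of $\bR_n$, Lemma \ref{lem:lin} shows that the $L_2$ distance between $\Gn\tilde g$ and $E(\Gn\tilde g\mid\bR_n)$ is at most $\|\tilde g-\psi_J\|+O(n^{-1/2})$ for every polynomial $J$. The first term can be made arbitrarily small.

(ii) We use the characteristic function form of Stein's method \citep{stein,tikh}. We may assume $g\in\cN$. Put $\sigma=\|g\|$, and let $f_n$ be any functions of $\bR_n$ with values in $[0,1]$. Given $\epsilon>0$, choose a polynomial $\phi\in L_2^0(C)$ with $\|g-\phi\|\leq\epsilon$. Set $\Phi=\exp(\mathrm{i}t\,\Gn\phi)$ and $a_n(t)=E[f_n\Phi]$. Lemma \ref{lem:stein} gives
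$$
E[f_n\Phi\,\Gn g]=-\mathrm{i}t\,E\Big[f_n\Phi\;\frac1n\sum_i(v\cdot\nabla\phi)(U_i)\Big].
$$
By (\ref{eq:div}), the average on the right has mean $-\langle g,\phi\rangle$, which is within $\sigma\epsilon$ of $-\sigma^2$. Its standard deviation is at most $Kn^{-1/2}$. Also, $a_n'(t)=\mathrm{i}E[f_n\Phi\,\Gn\phi]$ and $E|\Gn(g-\phi)|\leq\epsilon$. Hence
$$
|a_n'(t)+\sigma^2t\,a_n(t)|\leq\epsilon+|t|\,(\sigma\epsilon+Kn^{-1/2}).
$$
Multiplying by $e^{\sigma^2t^2/2}$ and integrating, we obtain
$$
|a_n(t)-e^{-\sigma^2t^2/2}Ef_n|\leq|t|\,\epsilon+t^2(\sigma\epsilon+Kn^{-1/2}).
$$
Replacing $\phi$ by $g$ changes $a_n(t)$ by at most $|t|\epsilon$. As $\epsilon$ is arbitrary,
$$
E[f_n\exp(\mathrm{i}t\,\Gn g)]-e^{-\sigma^2t^2/2}Ef_n\to0\quad\text{for every }t .
$$
Apply L\'evy's continuity theorem to the finite measures $E[f_n\one\{\Gn g\in\cdot\}]$, along subsequences on which $Ef_n$ converges. It follows that $E[f_n\{b(\Gn g)-Eb(\zeta)\}]\to0$. To conclude, take for $f_n$ the indicator of the event $E[b(\Gn g)\mid\bR_n]>Eb(\zeta)$, and then the indicator of its complement.
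\end{proof}

\section{Proof of Theorem \ref{thm:lan}}

As in \cite{br} and \cite{hnw}, we start by writing $Z_n$ as a conditional expectation. By (\ref{eq:fulllan}), $\Lambda_n$ converges in law to a variable with mean one, and $E\Lambda_n\leq1$. Thus $E\Lambda_n\to1$ and $\Lambda_n$ is uniformly integrable. Since $Z_n\geq E(\Lambda_n\mid\bR_n)$ and $EZ_n\leq1$, we have $E|Z_n-E(\Lambda_n\mid\bR_n)|\to0$. In particular, $Z_n$ is uniformly integrable.

Put $\xi_n=E(\Gn g\mid\bR_n)$ and $\zeta_n=\Gn(g-\tilde g)$. Both sequences are tight, and Theorem \ref{thm:split}(i) gives $\Lambda_n=\exp(\xi_n+\zeta_n-\|g\|^2/2)+o_P(1)$. Define
$$
\Lambda_{n,M}=(e^{\xi_n}\wedge M)(e^{\zeta_n}\wedge M)\,e^{-\|g\|^2/2}.
$$
By uniform integrability, $\lim_{M\to\infty}\limsup_nE|\Lambda_n-\Lambda_{n,M}|=0$. Since $\xi_n$ is a function of $\bR_n$, Theorem \ref{thm:split}(ii) gives
$$
E(\Lambda_{n,M}\mid\bR_n)=(e^{\xi_n}\wedge M)\,E(e^\zeta\wedge M)\,e^{-\|g\|^2/2}+o_P(1).
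$$
Now let $M\to\infty$, and use $Ee^\zeta=\exp\{(\|g\|^2-\|\tilde g\|^2)/2\}$. We obtain $Z_n=\exp(\xi_n-\|\tilde g\|^2/2)+o_P(1)$. The theorem follows because $\xi_n=\Gn\tilde g+o_P(1)$ is tight. \qed

\section{Proofs of Theorem \ref{thm:tangent}, Corollary \ref{cor:regular} and Proposition \ref{prop:eff}}

The next lemma applies, line by line, the classical fact that a location family with finite Fisher information is differentiable in quadratic mean \citep{hajek}.

\begin{lemma}\label{lem:shift}
Let $\lambda$ be a finite measure on $\mathbb{R}^d$, $e\in\mathbb{R}^d$ and $\gamma\in L_2(\lambda)$. Suppose that $\int(\gamma\phi+e\cdot\nabla\phi)\,d\lambda=0$ for all $\phi\in C_c^1(\mathbb{R}^d)$. Let $\lambda_t$ be the image of $\lambda$ under $x\mapsto x+te$, and put
$$
r(t)=\|d\lambda_t^{1/2}-(1-t\gamma/2)\,d\lambda^{1/2}\|^2 .
$$
Then $r(t)\leq t^2\int\gamma^2d\lambda$ for all real $t$, and $r(t)=o(t^2)$ as $t\to0$.
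\end{lemma}

\begin{proof}
If $e=0$ then $\gamma=0$ and there is nothing to prove. Otherwise, after a linear change of variables, $e$ is the first basis vector. Write $x=(s,y)$ and disintegrate $\lambda(ds,dy)=\lambda^y(ds)\,\eta(dy)$. Take $\phi=a(s)b(y)$, with $a$ in a countable subset of $C_c^1(\mathbb{R})$ that is dense in the $C^1$ norm. It follows that, for $\eta$-almost every $y$, the distributional derivative of $\lambda^y$ is the finite signed measure $\gamma(\cdot,y)\lambda^y$.

Hence $\lambda^y$ has a Lebesgue density $\rho$, and then $\rho$ is absolutely continuous with $\rho'=\gamma\rho$. Differentiating $(\rho+\epsilon)^{1/2}$ and letting $\epsilon\to0$ shows that $q=\rho^{1/2}$ has weak derivative $q'=\gamma q/2\in L_2(\mathbb{R})$. Therefore
$$
q(\cdot-t)-q+tq'=t\int_0^1\{q'-q'(\cdot-zt)\}\,dz .
$$
The $L_2(\mathbb{R})$ norm of this function is at most $2|t|\,\|q'\|_2$, and it is $o(t)$ by continuity of translations. Square, integrate over $y$, and apply dominated convergence.
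\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tangent}]
If $g$ is a marginal score, the law of the ranks is constant along its path. Then $Z_n=1$, and Theorem \ref{thm:lan} forces $\tilde g=0$.

Conversely, let $g\in\cN$, with field $v$. Since $\cN$ is a linear space, it is enough to prove the second assertion with $-g$ in place of $g$.

\emph{Step 1: a partially defined flow.} Let $O_j$ be the zero set of $v_j$. Its complement in $[0,1]$ is a countable union of disjoint open intervals, which we call components. On each component $\Gamma$ fix a primitive $\tau_\Gamma$ of $1/v_j$. It is a $C^1$ diffeomorphism of $\Gamma$ onto an open interval, which may be bounded. For $s\in\Gamma$ put
$$
\varphi_{j,t}(s)=\tau_\Gamma^{-1}(\tau_\Gamma(s)+t)\quad\text{whenever }\tau_\Gamma(s)+t\in\tau_\Gamma(\Gamma),
$$
and put $\varphi_{j,t}(s)=s$ for $s\in O_j$. Let $\varphi_t$ act by $\varphi_{j,t}$ on the $j$th coordinate, and let $D_t\subset[0,1]^d$ be the set on which it is defined. Let $\mu_t$ be the image under $\varphi_t$ of the restriction of $C$ to $D_t$.

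\emph{Step 2: localization.} Call $Q=Q_1\times\cdots\times Q_d$ a box if each $Q_j$ is either $O_j$ or a component for $v_j$. The boxes form a countable partition of the cube. We claim that, for every box and every $J\in C^1([0,1]^d)$,
\begin{equation}\label{eq:local}
\int_Q(gJ+v\cdot\nabla J)\,dC=0 .
\end{equation}
For a component $\Gamma=(a,b)$ and small $\delta$, choose a $C^1$ function $\chi_{\Gamma,\delta}$ with values in $[0,1]$ and compact support in $\Gamma$, equal to one on $[a+\delta,b-\delta]$, and with total variation $2$. Since $v_j(a)=v_j(b)=0$ and $C$ has uniform marginals,
\begin{equation}\label{eq:cut}
\int|v_j(u_j)\,\chi_{\Gamma,\delta}'(u_j)|\,C(du)\leq2\,\omega(\delta)\to0 .
\end{equation}
Multiply $J$ by such cutoffs in any set of coordinates, apply (\ref{eq:div}), and let $\delta\to0$. This proves (\ref{eq:local}) for products in which each factor is a component or all of $[0,1]$. For a box, substitute $\one_{O_j}=1-\sum_\Gamma\one_\Gamma$ and expand, using dominated convergence.

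\emph{Step 3: differentiability of $\mu_t$.} Fix a box $Q$. Put $e_j=1$ if $Q_j$ is a component and $e_j=0$ otherwise. Let $\tau$ act by $\tau_{Q_j}$ on the coordinates with $e_j=1$, and as the identity on the others. Let $\lambda$ be the image under $\tau$ of the restriction of $C$ to $Q$, and let $\gamma=g\circ\tau^{-1}$ on $\tau(Q)$. For $\phi\in C_c^1(\mathbb{R}^d)$, the function
$$
J(u)=\phi(\tau(u))\prod_{j:\,e_j=1}\chi_{Q_j,\delta}(u_j),
$$
extended by zero, is continuously differentiable on the cube. On $Q$ we have $v\cdot\nabla(\phi\circ\tau)=(e\cdot\nabla\phi)\circ\tau$. Letting $\delta\to0$ in (\ref{eq:local}) and using (\ref{eq:cut}), we obtain
$$
\int(\gamma\phi+e\cdot\nabla\phi)\,d\lambda=0 .
$$
This holds even when the support of $\phi$ meets the boundary of $\tau(Q)$, so Lemma \ref{lem:shift} applies. The map $\tau$ turns $\varphi_t$ into translation by $te$. Splitting the remainder in the lemma into its parts on $\tau(Q)$ and off $\tau(Q)$, we find that it equals
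$$
\big\|\one_Q\,d\mu_t^{1/2}-\one_Q(1-tg/2)\,dC^{1/2}\big\|^2+C(Q\setminus D_t).
$$
This quantity is thus $o(t^2)$ and at most $t^2\int_Qg^2dC$. Summing over the boxes, dominated convergence gives, as $t\to0$ from either side,
\begin{equation}\label{eq:flow}
\big\|d\mu_t^{1/2}-(1-tg/2)\,dC^{1/2}\big\|^2+C(D_t^c)=o(t^2).
\end{equation}

\emph{Step 4: homeomorphisms.} For $t>0$ and a component $\Gamma$, let
$$
\Gamma_t=\{s\in\Gamma:\ \tau_\Gamma(s)-2t\text{ and }\tau_\Gamma(s)+2t\text{ lie in }\tau_\Gamma(\Gamma)\}.
$$
Define $T_{j,t}$ to be the identity on $O_j$ and on every component for which $\Gamma_t$ is empty. On the other components, put $T_{j,t}=\varphi_{j,t}$ on $\Gamma_t$. Each of the sets $\Gamma\setminus\Gamma_t$ and $\Gamma\setminus\varphi_{j,t}(\Gamma_t)$ consists of one nondegenerate interval at each end of $\Gamma$ where $\tau_\Gamma$ has a finite limit. Let $T_{j,t}$ map the intervals of the first set onto the corresponding intervals of the second, linearly and increasingly.

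Then $T_{j,t}$ is an increasing bijection of $[0,1]$, and hence a homeomorphism. Its inverse $A_{j,t}$ is the identity on $O_j$ and is piecewise $C^1$ on each component, so it maps null sets to null sets. Being also continuous and monotone, it is absolutely continuous. For $t=0$ we take both maps to be the identity.

Let $T_t$ act coordinatewise, and let $P_t$ be the image of $C$ under $T_t$. The maps $T_t$ and $\varphi_t$ agree on $D_{2t}\cap D_{-2t}$, whose complement has $C$-measure $o(t^2)$ by (\ref{eq:flow}). The total variation of $P_t-\mu_t$, which bounds $\|dP_t^{1/2}-d\mu_t^{1/2}\|^2$, is therefore $o(t^2)$. By (\ref{eq:flow}), the path $P_t=C(A_{1,t},\ldots,A_{d,t})$ has score $-g$.

\emph{Step 5: conclusion.} Let the path of copulas $C_t$ have score $\ell$, and let $P_t^*=C_t(A_{1,t},\ldots,A_{d,t})$ be its image under $T_t$. A map with a measurable left inverse preserves the norms that define scores. Hence
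$$
\big\|dP_t^{*1/2}-dP_t^{1/2}-\tfrac t2(\ell\circ T_t^{-1})\,dP_t^{1/2}\big\|=o(t).
$$
The $A_{j,t}$ are the marginal distribution functions of $P_t$, so they tend uniformly to the identity. It follows that $\|(f\circ T_t^{-1})\,dP_t^{1/2}-f\,dC^{1/2}\|\to0$ for continuous $f$. The same holds for every $f\in L_2(C)$ by approximation, since $\|(f\circ T_t^{-1})\,dP_t^{1/2}\|=\|f\|$. Thus $P_t^*$ has score $\ell-g$.

Finally, $C_t(A_{1,t}\circ F_1,\ldots,A_{d,t}\circ F_d)$ is the image of $P_t^*$ under the quantile map $(F_1^{-1},\ldots,F_d^{-1})$. This map has the left inverse $(F_1,\ldots,F_d)$ on $(0,1)^d$, so the score is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
By (\ref{eq:fulllan}) and Le Cam's third lemma, the limit law of $T_n$ along a path with score $g$ is $N(\langle\psi,g\rangle,\|\psi\|^2)$. Theorem \ref{thm:tangent} then shows that (a) implies (b). Theorem \ref{thm:split}(i) shows that (b) implies (c). Finally, (c) implies (a) by contiguity, because the law of $\bR_n$ does not depend on the marginals.
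\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eff}]
If $h^T\tilde Ih=0$, then $h^T\ell\in\cN$. By (\ref{eq:copscore}) and Proposition \ref{prop:div}, its field is $v=0$. Equation (\ref{eq:div}) then gives $h^T\ell=0$, so $h=0$. By Theorem \ref{thm:tangent}, the nuisance scores form the closed linear space $\cN$, and every $h^T\ell+g$ with $g\in\cN$ is the score of a path with parameter $\theta_0+th$. The efficient score is by definition $\ell$ minus its projection on $\cN$, which is $\tilde\ell$.
\end{proof}

\section{Proofs of Theorems \ref{thm:bvm} and \ref{thm:mle}}

For $h\in\sqrt n(\Theta-\theta_0)$, put
$$
Z_n(h)=\frac{L_n(C_{\theta_0+h/\sqrt n};\bR_n)}{L_n(C_{\theta_0};\bR_n)},
$$
and for all $h$ put $Z_n^*(h)=\exp(h^T\Gn\tilde\ell-h^T\tilde Ih/2)$. By Theorem \ref{thm:lan}, for each fixed $h$ the sequence $Z_n(h)$ is uniformly integrable and $Z_n(h)-Z_n^*(h)\to0$ in probability. Large values of $h$ are controlled by a rank test.

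\begin{lemma}\label{lem:test}
Assume (A1) and (A2). For every $\epsilon>0$ there are events $B_n$ determined by $\bR_n$, and constants $K,\eta>0$, such that $P(B_n)\geq1-\epsilon$ and
$$
E[\one_{B_n}Z_n(h)]\leq K\exp\{-\eta(|h|^2\wedge n)\}
$$
for all $n$ and all $h\in\sqrt n(\Theta-\theta_0)$.
\end{lemma}

\begin{proof}
By (A1), $C_{\theta_0+h}(u)-C(u)=h^T\int_{[0,u]}\ell\,dC+o(|h|)$ uniformly in $u$. The supremum over $u$ of the absolute value of the linear term is a norm in $h$, because $I$ is nonsingular. Together with (A2), this gives an $\eta_0>0$ such that
$$
\Delta_\theta:=\sup_u|C_\theta(u)-C(u)|\geq\eta_0\,(|\theta-\theta_0|\wedge1),\qquad\theta\in\Theta .
$$
Let $\hat C_n$ be the empirical distribution function of the $R_i/n$. Let $G_n$ be that of the $U_i$, with marginals $G_{nj}$. The sets $\{i:R_{ij}\leq nu_j\}$ and $\{i:U_{ij}\leq u_j\}$ are nested, and have $\lfloor nu_j\rfloor$ and $nG_{nj}(u_j)$ elements. Hence, when the sample has copula $C_\theta$,
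\begin{equation}\label{eq:emp}
|\hat C_n(u)-C_\theta(u)|\leq|G_n(u)-C_\theta(u)|+\sum_j|G_{nj}(u_j)-u_j|+\frac dn .
\end{equation}
Empirical distribution functions converge uniformly at rate $n^{-1/2}$. For $z$ large enough, the event $B_n=\{\sqrt n\sup_u|\hat C_n(u)-C(u)|\leq z\}$ therefore has probability at least $1-\epsilon$ for all $n$.

Let $\theta=\theta_0+h/\sqrt n$, and let $u$ attain $\Delta_\theta$. On $B_n$, the left side of (\ref{eq:emp}) is at least $\Delta_\theta-z/\sqrt n$. Applying Hoeffding's inequality to the $d+1$ averages on the right side gives
$$
E[\one_{B_n}Z_n(h)]\leq P_\theta(B_n)\leq2(d+1)\exp\Big\{-\frac{2(\sqrt n\,\Delta_\theta-z-d)_+^2}{(d+1)^2}\Big\}.
$$
The lemma follows from the lower bound on $\Delta_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
We follow Le Cam's scheme \citep[Theorem 10.1]{vdv}. Let $\Pi_n$ be $n^{p/2}$ times the prior law of $\sqrt n(\theta-\theta_0)$, so that the posterior is proportional to $Z_n\,d\Pi_n$. For some $\delta\in(0,1)$, the measure $\Pi_n$ has a uniformly bounded density on $\{|h|\leq\delta\sqrt n\}$, and this density tends to $\pi(\theta_0)$ uniformly on bounded sets. Its total mass is $n^{p/2}$. By Lemma \ref{lem:test},
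$$
E\Big[\one_{B_n}\int_{|h|>M}Z_n\,d\Pi_n\Big]\leq K\int_{|h|>M}e^{-\eta|h|^2}dh+Kn^{p/2}e^{-\eta\delta^2n}.
$$
Thus $\int_{|h|>M}Z_n\,d\Pi_n$ tends to zero in probability when first $n\to\infty$ and then $M\to\infty$. The same is true of $\int_{|h|>M}Z_n^*\,dh$, because $\Gn\tilde\ell$ is tight.

For fixed $z$ and $h$, uniform integrability gives
$$
E\big[\one\{|\Gn\tilde\ell|\leq z\}\,|Z_n(h)-Z_n^*(h)|\big]\to0,
$$
and this expectation is at most $1+e^{z|h|}$. By dominated convergence and tightness, $\int_{|h|\leq M}|Z_n-Z_n^*|\,dh\to0$ in probability for every $M$.

Consequently, the total variation distance between $Z_n\,d\Pi_n$ and $\pi(\theta_0)Z_n^*\,dh$ tends to zero in probability. The second measure is a multiple of $N_p(\tilde I^{-1}\Gn\tilde\ell,\tilde I^{-1})$, and its mass is bounded below by a positive constant. Normalizing proves the first assertion. The posterior quantiles of each linear function of $h$ then differ by $o_P(1)$ from those of this normal law. This gives (\ref{eq:eff}) for the medians. It also gives the coverage statement, because $\tilde I^{-1}\Gn\tilde\ell$ converges in law to $N_p(0,\tilde I^{-1})$.
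\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
We use the method of \cite{ih}, whose increment condition passes from the sample to the ranks. Put $Y_n=Z_n^{1/m}$, which is continuous in $h$ by Scheff\'e's theorem, and put $q_\theta=\prod_ic_\theta(u_i)^{1/m}$. Then $L_n(C_\theta;r)^{1/m}$ is the $L_m$ norm of $q_\theta$ on the set of samples with ranks $r$. If $\theta,\theta'$ correspond to $h,h'$, the triangle inequality on each of these sets gives
$$
E|Y_n(h)-Y_n(h')|^m\leq\|q_\theta-q_{\theta'}\|_m^m .
$$
Along the segment $\theta_s=\theta+s(\theta'-\theta)$, we have
$$
\partial_sq_{\theta_s}=\frac1m\,q_{\theta_s}\sum_i(\theta'-\theta)^T\nabla_\theta\log c_{\theta_s}(u_i).
$$
For almost every $s$ the summands have mean zero under $C_{\theta_s}$, by Fubini's theorem and the fact that each $c_{\theta_s}$ integrates to one. The Marcinkiewicz--Zygmund inequality and (A4) give $\|\partial_sq_{\theta_s}\|_m\leq K\sqrt n\,|\theta'-\theta|$. Integrating over $s$, we obtain
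$$
E|Y_n(h)-Y_n(h')|^m\leq K|h-h'|^m .
$$
Since $m>p$, Kolmogorov's chaining inequality \citep[Corollary 2.2.5]{vw} shows that the oscillation of $Y_n$ over any set of diameter $\delta$ has $m$th moment at most $K\delta^m$. Divide a unit cube into $N^p$ equal subcubes, each intersected with $\sqrt n(\Theta-\theta_0)$. Then
\begin{equation}\label{eq:osc}
P(Y_n\text{ oscillates by at least }x\text{ on some subcube})\leq Kx^{-m}N^{p-m}.
\end{equation}
Together with pointwise convergence, this shows that $\log Z_n-\log Z_n^*\to0$ in probability, uniformly on bounded sets.

As $\Theta$ is bounded, the bound in Lemma \ref{lem:test} is at most $Ke^{-\eta|h|^2}$, with a smaller $\eta$. Let $S$ be a unit cube at distance $l$ from the origin. Apply Markov's inequality at one point of each nonempty subcube, and (\ref{eq:osc}) with $x=1/2$. Taking $N=\lceil e^{\eta l^2/m}\rceil$, we get
$$
P\Big(B_n\cap\Big\{\sup_SZ_n\geq1\Big\}\Big)\leq K\big(N^pe^{-\eta l^2}+N^{p-m}\big)\leq Ke^{-\eta(1-p/m)l^2}.
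$$
This is summable over the cubes of the integer lattice. A maximizer $\hat h_n$ satisfies $Z_n(\hat h_n)\geq Z_n(0)=1$, so $\hat h_n=O_P(1)$.

The point $h_n^*=\tilde I^{-1}\Gn\tilde\ell$ is also $O_P(1)$, and it lies in $\sqrt n(\Theta-\theta_0)$ with probability tending to one. Uniform convergence on bounded sets now gives
$$
\tfrac12(\hat h_n-h_n^*)^T\tilde I(\hat h_n-h_n^*)=\log Z_n^*(h_n^*)-\log Z_n^*(\hat h_n)\leq o_P(1),
$$
which is (\ref{eq:eff}).
\end{proof}

\section{Proofs of Theorems \ref{thm:yett} and \ref{thm:generic}}

\begin{proof}[Proof of Theorem \ref{thm:yett}]
In both models the density at $\theta_0+h$ is $c+\delta_h$, where $\delta_h$ is bounded and linear in $h$. The map $h\mapsto\delta_h$ is injective because the basis functions are linearly independent. Positive weights make $c$ bounded away from zero. Hence (A1) holds with $h^T\ell=\delta_h/c$. Condition (A2) holds because $\sup_u|C_\theta(u)-C(u)|$ is a norm of $\theta-\theta_0$, and (A3) holds because $\mathcal{D}$ is continuous.

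(i) Let $C$ be any yett-uniform copula and let $f\in\cN$, with field $v$. The density is constant on each cell. Taking $J$ in (\ref{eq:div}) with support inside a cell of positive mass, we find that
\begin{equation}\label{eq:add}
f(u)=\sum_jv_j'(u_j)\qquad C\text{-almost everywhere}.
\end{equation}
By (\ref{eq:copscore}), every copula score is orthogonal to such a function, and so it belongs to $\cR$.

(ii) The density $c$ is a positive polynomial, and $v_j$ vanishes at $0$ and $1$. Integration by parts shows that (\ref{eq:div}) is equivalent to $g=g_v:=\dv(cv)/c$. Since $g_v\in L_2^0(C)$ for every $v\in\mathcal{V}$, Proposition \ref{prop:div} gives the description of $\cN$, and also $E_jg_v=v_j'$.

The functions $\delta_h$ are exactly the polynomials $\delta$ of degree less than $k_j$ in each $u_j$ whose one-dimensional marginals vanish. For such a polynomial,
$$
\langle\delta/c,g_v\rangle=\sum_j\int\delta(u)\,v_j(u_j)\,\frac{\partial_jc(u)}{c(u)}\,du .
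$$
We have $\tilde I=I$ if and only if this vanishes for all $\delta$ and $v$. It does so when $c\equiv1$. Conversely, suppose that it always vanishes, and write $u=(s,w)$ with $w\in[0,1]^{d-1}$. As $v_1$ is arbitrary,
$$
\int\delta(s,w)\,\frac{\partial_1c(s,w)}{c(s,w)}\,dw=0\quad\text{for all }s\text{ and }\delta .
$$
Fix $s_0\neq1/2$ and take $\delta(s,w)=(1-2s)\,\partial_1c(s_0,w)$. Both factors integrate to zero, so all marginals of $\delta$ vanish, and its degrees are admissible because $k_1\geq2$. At $s=s_0$ the display gives $\partial_1c(s_0,\cdot)=0$. Thus $\partial_1c\equiv0$. The same argument applies to the other coordinates, so $c\equiv1$.

(iii) When the degree of a polynomial is raised, its new Bernstein coefficients are convex combinations of the old ones. The weights therefore stay positive. In the model of degree $\bk'$, the linear function $\theta\mapsto\int J\,dC_\theta$ has gradient
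$$
z=\int J\ell\,dC=\int\psi_J\,\ell\,dC=\int\psi_J\,\tilde\ell\,dC .
$$
By Theorem \ref{thm:bvm}, $\sigma^2_{\bk'}=z^T\tilde I^{-1}z$. This is the squared norm of the projection of $\psi_J$ on the span of the components of $\tilde\ell$. These spans increase with $\bk'$, so it remains to show that their union is dense in $\cR$.

Let $\psi\in\cR$ be orthogonal to all of them. Then $\int\psi\delta\,du=0$ for every polynomial $\delta$ with vanishing marginals. This includes every product of Legendre polynomials on $[0,1]$ with at least two nonconstant factors. Hence $\psi(u)=\sum_ja_j(u_j)$, where each $a_j$ is square-integrable and has mean zero. Choose $v\in\mathcal{V}$ with $v_j'=a_j$. Then $0=\langle\psi,g_v\rangle=\sum_j\int a_j^2$, and so $\psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
For a monomial $\phi$, put
$$
\rho_\phi(C)=\inf_J\Big\|\phi-\int\phi\,dC-\psi_J\Big\|=\sup\{\langle f,\phi\rangle:f\in\cN,\ \|f\|\leq1\}.
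$$
We have $\cN=\{0\}$ if and only if $\rho_\phi(C)=0$ for all monomials. For fixed $J$, the function $\psi_J$ depends continuously on $C$ in the supremum norm, so the norm inside the infimum is Hellinger continuous in $C$. The sets $\{\rho_\phi<1/N\}$, $N\in\mathbb{N}$, are therefore open. The space is complete, so by Baire's theorem it suffices to prove that each of them is dense.

Let $C$ be yett-uniform of degree $(k,\ldots,k)$, and suppose that any two adjacent slices of its weight array differ. Let $f\in\cN$, with field $v$. For each $j$ and $0<l<k$ there are two cells with different densities $c^-$ and $c^+$ that share a face in $\{u_j=l/k\}$. Take $J$ with support in the interior of the union of their closures. By (\ref{eq:div}) and (\ref{eq:add}),
$$
0=\int\dv(Jv)\,dC=(c^--c^+)\,v_j(l/k)\int_{\mathrm{face}}J .
$$
Thus $v_j$ vanishes at all grid points, and $\int|v_j|\leq k^{-1}\int|v_j'|\leq\|f\|/k$. Using (\ref{eq:div}) with $J=\phi$, we obtain
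$$
\rho_\phi(C)\leq\frac1k\sum_j\|\partial_j\phi\|_\infty .
$$

Now take any absolutely continuous copula. Averaging its density over the cells of the grid gives yett-uniform copulas that converge to it in $L_1$ as $k\to\infty$. Mix such a copula, with a small weight $\epsilon$, with the yett-uniform copula that gives mass $1/k$ to each diagonal cell. The difference of two adjacent slices is affine in $\epsilon$ and nonzero at $\epsilon=1$. All adjacent slices therefore differ for all but finitely many $\epsilon$. Taking $k$ large and then $\epsilon$ small shows that $\{\rho_\phi<1/N\}$ is dense.
\end{proof}

\end{appendices}

\end{document}
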